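\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{crl}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\bydef}{\triangleq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\abs}[1]{|#1|}
\newcommand{\norm}[1]{\Vert#1\Vert_\infty}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\tail}{\mathrm{tail}}

\title{Graph Sparse Sampling: A Short Proof\\of the Graph Concentration Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

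\begin{abstract}
Graph Sparse Sampling (GSS), introduced by Lev-Yehudi and Indelman, plans in a continuous Markov decision process by evaluating all decisions at a given depth against one common sample of successor states. Its main guarantee is a concentration inequality for the whole planning graph. We give a short proof of this inequality under the original hypotheses, with the original radii and failure probability. The proof examines only the deepest layer at which the conclusion fails. There, one chain of four inequalities bounds the value error from both sides and also bounds the loss of the greedy action. We then derive the polynomial sample complexity of GSS directly, replacing an imported concentration theorem for self-normalized importance sampling by a single Chernoff bound. The shorter arguments give somewhat more: the action guarantee holds at every node, and the sample size is linear rather than quadratic in the density-ratio bound, up to logarithms.
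\end{abstract}

\section{Introduction}

An online planner for a continuous Markov Decision Process (MDP) has to replace expectations by finitely many samples. Sparse Sampling~\citep{Kearns02} draws new successors for every state and action, so its cost is exponential in the planning depth. Graph Sparse Sampling (GSS)~\citep{LevYehudi26} draws one set of successors per depth, and its cost is polynomial when the sampling densities overlap well with the transitions.

The main theorem of \citet[Theorem~1]{LevYehudi26} states that local accuracy of the leaves, the backups and the action sets implies accuracy of the entire graph. Its proof introduces three families of events, assembles a bad event from them, and runs a backward induction on the complement. It estimates the upper value error, the lower value error and the loss of the root action in three separate calculations. The polynomial sample complexity is then deduced with the help of a concentration theorem of \citet{Lim23}.

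We shorten both steps. The three calculations are parts of one chain of inequalities. Including the action guarantee in the claim made at every layer lets us use that chain once and obtain all the conclusions together. The imported theorem is not needed, because a self-normalized estimate exceeds a given level only if an ordinary sum of independent variables is nonnegative.

\subsection{Main Contributions}

\textbf{Graph concentration.} We prove the main theorem at full strength (Theorem~\ref{thm:main}) with one family of events and one displayed chain, and without auxiliary lemmas. The backup may be arbitrary, and no independence is assumed. The chain bounds the action loss at every node, with a constant that cannot be improved.

\textbf{Sample complexity.} We give a self-contained proof of the polynomial bound (Corollary~\ref{crl:complexity}). Our local tail bound holds for every sample size and accuracy, so the choice of layer width takes one line, with no side condition or case distinction. For depth $T$, accuracy $\epsilon$ and density ratios at most $D$, the number of sampled states falls from $\widetilde O(D^2R_{\max}^2T^5/\epsilon^2)$ to $\widetilde O(DR_{\max}^2T^5/\epsilon^2)$.

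\subsection{Related Work}

\textbf{Error propagation in sampled planners.}
The closest argument is the original one~\citep[Appendix~A.4]{LevYehudi26}. It follows the leaf-to-root inductions for trees of \citet{Kearns02} and \citet{Lim20,Lim23}. Shared successor samples go back to \citet{Rust97} and \citet{Broadie04}. For weighted meshes, \citet[proof of Theorem~2]{Belomestny25} give a short pathwise recursion for the largest value error in a layer. That recursion uses the fact that the backup is a weighted average, which the hypotheses of Theorem~\ref{thm:main} do not provide. Our chain is the classical comparison between a greedy action and an optimal one, as in \citet{Singh94}. We use the fact that its middle term already gives both value bounds.

\textbf{Concentration of self-normalized estimators.}
Exponential bounds for such ratios appear in \citet{Douc11}, \citet{Lim20,Lim23} and \citet{Cardoso22}. The last three require a sample size quadratic in $D$. Linear dependence is known for the mean squared error~\citep{Agapiou17}, and for the median-of-means estimator of \citet{Dau22}, which Lev-Yehudi and Indelman offer as an alternative backup. Our Proposition~\ref{prop:snis} combines two standard devices. One reads the deviation of an estimator from the sign of its estimating equation, as in \citet{Huber64}. The other bounds the exponential by a chord, as in \citet{Hoeffding63}. We claim no novelty for these devices or for the linear rate of a single estimate.

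\section{Background}

\textbf{Markov Decision Process (MDP):}
we follow the notation of \citet{LevYehudi26}. The MDP has action space $\A$, transition laws $p_t(\cdot\mid s,a)$, rewards $\abs{r_t(s,a,s')}\le R_{\max}$, discount $\gamma\in(0,1]$ and horizon $L$, with $\gamma<1$ if $L=\infty$. All functions are taken to be measurable. The optimal values satisfy the Bellman equations
\[
V_t^*(s)=\sup_{a\in\A}Q_t^*(s,a),
\qquad
Q_t^*(s,a)=\E_{s'\sim p_t(\cdot\mid s,a)}[G_t^*(s,a,s')],
\]
where $G_t^*(s,a,s')\bydef r_t(s,a,s')+\gamma V_{t+1}^*(s')$.

\textbf{Self-Normalized Importance Sampling (SNIS):}
given densities $p,q$ and independent samples $x_1,\dots,x_N\sim q$, the SNIS estimate of $\mu\bydef\E_p[f]$ is
\begin{equation}
\label{eq:snis}
\hat\mu\bydef\frac{\sum_{j=1}^N\rho(x_j)f(x_j)}{\sum_{j=1}^N\rho(x_j)},
\qquad \rho\bydef p/q.
\end{equation}
We set $\hat\mu=0$ if all the weights vanish. We write the overlap condition as $p\le Dq$ almost everywhere. Equivalently, $p$ is absolutely continuous with respect to $q$ and $d_\infty(p\|q)\bydef\operatorname{ess\,sup}_q\rho\le D$.

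\section{Graph Sparse Sampling (GSS)}

\textbf{Forward pass.}
Fix a finite depth $1\le T\le L$, widths $C_0=1,C_1,\dots,C_T$ and action budgets $K_0,\dots,K_{T-1}$. Layer $t$ consists of states $s_t^1,\dots,s_t^{C_t}$, with $s_0^1=s_0$ the root. For $t<T$, each state $s_t^i$ receives candidate actions $a_t^{i,1},\dots,a_t^{i,K_t}$. The planner then selects a density $q_t^s$, which may depend on everything drawn so far, and samples the states of layer $t+1$ independently from it.

\textbf{Backward pass.}
The leaves receive estimates $\hat V_T^i$. For $t=T-1,\dots,0$, the planner computes
\[
\hat Q_t^{i,k}\bydef\B_t^{i,k}[\hat V_{t+1}],
\qquad
\hat V_t^i\bydef\max_k\hat Q_t^{i,k},
\]
where the \emph{backup} $\B_t^{i,k}:\R^{C_{t+1}}\to\R$ may depend on the sampled graph. The \emph{greedy action} $\hat a_t^i$ is any candidate attaining the maximum, and the output is $\hat a_0\bydef\hat a_0^1$. The \emph{SNIS backup} of a vector $\mathbf v$ is~\eqref{eq:snis} with $p=p_t(\cdot\mid s_t^i,a_t^{i,k})$, $q=q_t^s$, $x_j=s_{t+1}^j$, and with $r_t(s_t^i,a_t^{i,k},s_{t+1}^j)+\gamma v_j$ in place of $f(x_j)$.

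We write $V_t^{*,i}\bydef V_t^*(s_t^i)$ and $Q_t^{*,i,k}\bydef Q_t^*(s_t^i,a_t^{i,k})$. Inside a norm or a backup, $\hat V_t$, $V_t^*$, $\hat Q_t$ and $Q_t^*$ denote the arrays of these values over layer $t$.

\section{Theoretical Analysis}

\subsection{Settings and Assumptions}

The budgets and hypotheses below are those of \citet[Theorem~1]{LevYehudi26}. Only the abbreviations $\beta_t$ and $\Delta_T$ are added, and we write $\delta_{\loc,t}$ for their $\delta_{\loc,t}(\lambda_t,C_{t+1})$.

\begin{defn}[Budgets]
\label{def:budgets}
Fix nonnegative tolerances $\kappa_T^{\tail},\lambda_t,\Gamma_t$ and failure levels $\Delta_T^{\tail},\delta_{\loc,t},\delta_t^a$. Set $\alpha_T\bydef\kappa_T^{\tail}$ and $\Delta_T\bydef C_T\Delta_T^{\tail}$, and for $t<T$ set
\[
\beta_t\bydef\gamma\alpha_{t+1}+\lambda_t,
\qquad
\alpha_t\bydef\beta_t+\Gamma_t,
\qquad
\Delta_t\bydef C_tK_t\,\delta_{\loc,t}+C_t\,\delta_t^a.
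\]
\end{defn}

\begin{defn}[Local accuracy]
\label{def:local}
The graph is \emph{locally accurate} if:
\begin{enumerate}
\item[(i)] for every leaf $i$, $\;\Prob\bigl(\abs{\hat V_T^i-V_T^{*,i}}>\alpha_T\bigr)\le\Delta_T^{\tail}$;
\item[(ii)] for every $t<T$, $\;\Prob\bigl(\norm{\hat V_{t+1}-V_{t+1}^*}\le\alpha_{t+1}\text{ and }\norm{\hat Q_t-Q_t^*}>\beta_t\bigr)\le C_tK_t\,\delta_{\loc,t}$;
\item[(iii)] for every $t<T$ and node $i$, $\;\Prob\bigl(V_t^{*,i}-\max_kQ_t^{*,i,k}>\Gamma_t\bigr)\le\delta_t^a$.
\end{enumerate}
\end{defn}

Hypothesis (ii) is written in the form used in the original proof. The same bound conditional on $\norm{\hat V_{t+1}-V_{t+1}^*}\le\alpha_{t+1}$ implies it. The candidate actions may be fixed or random. The original theorem also names a sufficient condition for (ii), which we include with its proof for completeness.

\begin{prop}[Controlled backups; {\citealp[Proposition~3]{LevYehudi26}}]
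\label{prop:controlled}
Hypothesis (ii) holds at depth $t$ if, for all $i$, $k$ and $\mathbf v\in\R^{C_{t+1}}$,
\begin{equation}
\label{eq:controlled}
\Prob\bigl(\abs{\B_t^{i,k}[V_{t+1}^*]-Q_t^{*,i,k}}>\lambda_t\bigr)\le\delta_{\loc,t},
\qquad
\abs{\B_t^{i,k}[\mathbf v]-\B_t^{i,k}[V_{t+1}^*]}\le\gamma\norm{\mathbf v-V_{t+1}^*}.
\end{equation}
\end{prop}

The proof is in Appendix~\ref{app:controlled}. For SNIS backups, the first condition in~\eqref{eq:controlled} comes from the next bound, which is needed only for Corollary~\ref{crl:complexity}.

\begin{prop}[SNIS tail bound]
\label{prop:snis}
Let $p\le Dq$ and $\abs f\le M$ with $M>0$. For every $N\ge1$ and $\lambda>0$,
\[
\Prob\bigl(\abs{\hat\mu-\mu}>\lambda\bigr)\le2e^{-N/n},
\qquad\text{where}\quad n\bydef D\,(1+2M^2/\lambda^2).
\]
\end{prop}

The proof is in Appendix~\ref{app:snis}.

\subsection{The Graph Concentration Inequality and Its Implications}

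\begin{thm}[Graph concentration]
\label{thm:main}
If the graph is locally accurate, then with probability at least $1-C_T\Delta_T^{\tail}-\sum_{t=0}^{T-1}\Delta_t$ the following hold for all $t<T$ simultaneously:
\begin{enumerate}
\item[(a)] $\norm{\hat Q_t-Q_t^*}\le\beta_t=\gamma\alpha_{t+1}+\lambda_t$;
\item[(b)] $\norm{\hat V_t-V_t^*}\le\alpha_t$;
\item[(c)] $V_t^{*,i}-Q_t^*(s_t^i,\hat a_t^i)\le\alpha_t+\beta_t=2\alpha_t-\Gamma_t$ for every node $i$.
\end{enumerate}
In particular, on this event $Q_0^*(s_0,a_0^*)-Q_0^*(s_0,\hat a_0)\le2\alpha_0$ for every $a_0^*\in\argmax_aQ_0^*(s_0,a)$.
\end{thm}

The proof is in Appendix~\ref{app:main}. Parts (a) and (b) together with the last sentence are exactly the original theorem. Part (c) comes from the proof at no extra cost, and an example after the proof shows that all three radii are attained.

\begin{crl}[Sample complexity]
\label{crl:complexity}
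Suppose that $\A$ is finite, every action is a candidate at every nonterminal node, the leaf values are exact, and SNIS backups are used. Suppose also that $p_t(\cdot\mid s,a)\le Dq_t^s$ and $\abs{G_t^*(s,a,\cdot)}\le M$ at every node-action pair, with $M>0$. Given $\epsilon>0$ and $\delta\in(0,1)$, let layers $1,\dots,T$ have a common width
\[
C\ge2n\log\frac{2T\abs{\A}n}{\delta},
\qquad\text{where}\quad n\bydef D\,(1+8T^2M^2/\epsilon^2).
\]
Then $V_0^*(s_0)-Q_0^*(s_0,\hat a_0)\le\epsilon$ with probability at least $1-\delta$.
\end{crl}

The proof is in Appendix~\ref{app:complexity}.

\begin{rem}[Comparison with the original rate]
The proof of Corollary~4.3 of \citet{LevYehudi26} takes $M=TR_{\max}$, which is valid when $T=L$. With this value we may assume $\epsilon\le2TR_{\max}$, since no action loses more. Corollary~\ref{crl:complexity} then gives width $C=\widetilde O(DR_{\max}^2T^4/\epsilon^2)$, where $\widetilde O$ hides logarithmic factors. The planner samples $TC=\widetilde O(DR_{\max}^2T^5/\epsilon^2)$ states and performs $O(\abs{\A}TC^2)=\widetilde O(\abs{\A}D^2R_{\max}^4T^9/\epsilon^4)$ backup operations. The original bounds are these with $D^2$ in place of $D$, and they follow because $D\ge1$.
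\end{rem}

\begin{rem}[The imported SNIS bound]
The original derivation uses Theorem~1 of \citet{Lim23}, which bounds the probability in Proposition~\ref{prop:snis} by $3\exp(-(\sqrt N\lambda/(MD)-1)^2)$ when $\sqrt N\lambda>MD$. As stated, its exponent is too strong. Let $p=q$ be uniform on $[-1,1]$, $f=\operatorname{sign}$, $N=100$ and $\lambda=0.99$. The estimate misses by more than $\lambda$ exactly when all signs agree, which has probability $2^{-99}>e^{-69}$. The stated bound is $3e^{-79.21}<e^{-78}$. Corollary~\ref{crl:complexity} shows that the rates claimed for GSS are unaffected.
\end{rem}

\section{Conclusion}

The graph concentration inequality for GSS reduces to one chain of inequalities at the deepest failing layer. Together with one Chernoff bound, this gives a complete proof of the polynomial sample complexity, with a better dependence on the overlap.

\paragraph{Limitations.}
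The original proof of the main theorem is already elementary. Ours removes its event bookkeeping and merges its three estimates, but it keeps the union bound, and choosing the deepest failing layer is the minimal-counterexample form of induction. The larger saving is in the sample complexity bound, where an external theorem is eliminated. We do not revisit the original results on sampled actions and smoothed transitions, which supply parameters to the theorem.

\paragraph{Future work.}
Theorem~\ref{thm:main} is tight for general backups, but errors of SNIS backups at different depths may partly cancel. Exploiting this could lower the power of $T$ in Corollary~\ref{crl:complexity}.

\begin{thebibliography}{14}

\bibitem[Agapiou et~al.(2017)]{Agapiou17}
Sergios Agapiou, Omiros Papaspiliopoulos, Daniel Sanz-Alonso, and Andrew~M. Stuart.
\newblock Importance sampling: Intrinsic dimension and computational cost.
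\newblock \emph{Statistical Science}, 32(3):405--431, 2017.

\bibitem[Belomestny et~al.(2025)]{Belomestny25}
Denis Belomestny, John Schoenmakers, and Veronika Zorina.
\newblock Weighted mesh algorithms for general {M}arkov decision processes: Convergence and tractability.
\newblock \emph{Journal of Complexity}, 88:101932, 2025. Numbering as in arXiv:2407.00388.

\bibitem[Broadie and Glasserman(2004)]{Broadie04}
Mark Broadie and Paul Glasserman.
\newblock A stochastic mesh method for pricing high-dimensional {A}merican options.
\newblock \emph{Journal of Computational Finance}, 7:35--72, 2004.

\bibitem[Cardoso et~al.(2022)]{Cardoso22}
Gabriel Cardoso, Sergey Samsonov, Achille Thin, Eric Moulines, and Jimmy Olsson.
\newblock {BR-SNIS}: Bias reduced self-normalized importance sampling.
\newblock arXiv:2207.06364, 2022.

\bibitem[Dau(2022)]{Dau22}
Hai~Dang Dau.
\newblock \emph{Sequential Bayesian Computation}.
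\newblock PhD thesis, Institut Polytechnique de Paris, 2022.

\bibitem[Douc et~al.(2011)]{Douc11}
Randal Douc, Aur\'elien Garivier, Eric Moulines, and Jimmy Olsson.
\newblock Sequential {M}onte {C}arlo smoothing for general state space hidden {M}arkov models.
\newblock \emph{Annals of Applied Probability}, 21(6):2109--2145, 2011.

\bibitem[Hoeffding(1963)]{Hoeffding63}
Wassily Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Huber(1964)]{Huber64}
Peter~J. Huber.
\newblock Robust estimation of a location parameter.
\newblock \emph{Annals of Mathematical Statistics}, 35(1):73--101, 1964.

\bibitem[Kearns et~al.(2002)]{Kearns02}
Michael Kearns, Yishay Mansour, and Andrew~Y. Ng.
\newblock A sparse sampling algorithm for near-optimal planning in large {M}arkov decision processes.
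\newblock \emph{Machine Learning}, 49(2):193--208, 2002.

\bibitem[Lev-Yehudi and Indelman(2026)]{LevYehudi26}
Idan Lev-Yehudi and Vadim Indelman.
\newblock Graph {S}parse {S}ampling: Breaking the curse of the horizon in continuous {MDP} planning.
\newblock arXiv:2607.05359, 2026.

\bibitem[Lim et~al.(2020)]{Lim20}
Michael~H. Lim, Claire~J. Tomlin, and Zachary~N. Sunberg.
\newblock Sparse tree search optimality guarantees in {POMDPs} with continuous observation spaces.
\newblock In \emph{Intl. Joint Conf. on AI (IJCAI)}, 2020.

\bibitem[Lim et~al.(2023)]{Lim23}
Michael~H. Lim, Tyler~J. Becker, Mykel~J. Kochenderfer, Claire~J. Tomlin, and Zachary~N. Sunberg.
\newblock Optimality guarantees for particle belief approximation of {POMDPs}.
\newblock \emph{Journal of Artificial Intelligence Research}, 77:1591--1636, 2023.

\bibitem[Rust(1997)]{Rust97}
John Rust.
\newblock Using randomization to break the curse of dimensionality.
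\newblock \emph{Econometrica}, 65(3):487--516, 1997.

\bibitem[Singh and Yee(1994)]{Singh94}
Satinder~P. Singh and Richard~C. Yee.
\newblock An upper bound on the loss from approximate optimal-value functions.
\newblock \emph{Machine Learning}, 16(3):227--233, 1994.

\end{thebibliography}

\appendix
\section{Proofs and Derivations}

\subsection{Proof of Proposition~\ref{prop:controlled}}
\label{app:controlled}

\begin{proof}
If $\norm{\hat V_{t+1}-V_{t+1}^*}\le\alpha_{t+1}$, then each $\hat Q_t^{i,k}$ is within $\gamma\alpha_{t+1}$ of $\B_t^{i,k}[V_{t+1}^*]$. An error above $\beta_t$ therefore forces $\abs{\B_t^{i,k}[V_{t+1}^*]-Q_t^{*,i,k}}>\lambda_t$ for one of the $C_tK_t$ pairs. Each of these events has probability at most $\delta_{\loc,t}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:snis}}
\label{app:snis}

We use the lemma of \citet{Hoeffding63}: if $\abs f\le M$, then $\E_p[e^{\theta(f-\mu)}]\le e^{\theta^2M^2/2}$ for all $\theta\in\R$. It holds because the logarithm of the left side has value and slope zero at $\theta=0$, while its second derivative is the variance of $f$ under a tilted law, hence at most $M^2$.

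\begin{proof}
Put $u\bydef\rho/D\in[0,1]$ and $y\bydef\lambda(f-\mu-\lambda)/M^2$. If $\hat\mu>\mu+\lambda$, clearing the denominator in~\eqref{eq:snis} gives $\sum_ju(x_j)y(x_j)\ge0$. This inequality also holds when all the weights vanish.

With $z\bydef\lambda^2/(2M^2)$, Hoeffding's lemma at $\theta=\lambda/M^2$ gives $\E_p[e^y]\le e^{-z}\le1/(1+z)$. By convexity, $e^{uy}\le1+u(e^y-1)$. Since $uq=p/D$,
\[
\E_q[e^{uy}]\le1+\frac{\E_p[e^y]-1}{D}\le1-\frac{z}{D(1+z)}=1-\frac1n.
\]
Markov's inequality and independence now give $\Prob(\hat\mu>\mu+\lambda)\le(1-1/n)^N\le e^{-N/n}$. The other tail follows on replacing $f$ by $-f$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Say that layer $t<T$ \emph{fails} if it violates one of (a)--(c), and that layer $T$ fails if it violates (b). It suffices to show, for each $t\le T$, that $t$ is the deepest failing layer with probability at most $\Delta_t$. For $t=T$ this is (i), summed over the leaves.

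Let $t<T$, and consider the outcomes in which layer $t+1$ does not fail. By (ii), and by (iii) summed over the nodes, outside an event of probability at most $\Delta_t$ we have both (a) and $\max_kQ_t^{*,i,k}\ge V_t^{*,i}-\Gamma_t$ for all $i$. Then, at every node,
\[
V_t^{*,i}
\;\ge\;Q_t^*(s_t^i,\hat a_t^i)
\;\overset{\text{(a)}}{\ge}\;\hat V_t^i-\beta_t
\;\overset{\text{(a)}}{\ge}\;\max_kQ_t^{*,i,k}-2\beta_t
\;\ge\;V_t^{*,i}-\alpha_t-\beta_t,
\]
where the marked steps use that $\hat V_t^i=\max_k\hat Q_t^{i,k}$ is attained at $\hat a_t^i$. Comparing the second term with the two ends gives (c). Comparing the third term with them gives $-\alpha_t\le\hat V_t^i-V_t^{*,i}\le\beta_t\le\alpha_t$, which is (b). So layer $t$ does not fail, as required.

The root bound is (c) at $t=0$, since $Q_0^*(s_0,a_0^*)=V_0^*(s_0)$.
\end{proof}

\paragraph{Example attaining the radii.}
Take $L=T$ and three actions whose rewards at time $t$ are $0$, $-\Gamma_t$ and $-\alpha_t-\beta_t$ in every state, so that $V_t^*=0$. Let the last two actions be the candidates, set $\hat V_T^i=-\alpha_T$, and use the backups
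\[
\B_t^{i,1}[\mathbf v]=-\Gamma_t-\lambda_t-\gamma\norm{\mathbf v},
\qquad
\B_t^{i,2}[\mathbf v]=-\alpha_t-\beta_t+\lambda_t+\gamma\norm{\mathbf v}.
\]
Then (i), (iii) and~\eqref{eq:controlled} hold with all failure levels zero. Working back from the leaves, both candidates receive the estimate $-\alpha_t$ at depth $t$. If ties go to the second candidate, (a)--(c) are equalities at every depth.

\subsection{Proof of Corollary~\ref{crl:complexity}}
\label{app:complexity}

\begin{proof}
Hypotheses (i) and (iii) hold with zero tolerances and zero failure levels. Take $\lambda_t=\epsilon/(2T)$, so that $2\alpha_0=2\sum_{t<T}\gamma^t\lambda_t\le\epsilon$.

Condition on the forward pass up to and including the choice of $q_t^s$. The states of layer $t+1$ are then independent with density $q_t^s$, and $\B_t^{i,k}[V_{t+1}^*]$ is the SNIS estimate of $Q_t^{*,i,k}$ for the fixed function $f=G_t^*(s_t^i,a_t^{i,k},\cdot)$. Applying Proposition~\ref{prop:snis} and averaging over the conditioning gives the first condition in~\eqref{eq:controlled}, with $\delta_{\loc,t}=2e^{-C/n}$. The second condition holds because the backup is either zero or an average whose weights do not depend on $\mathbf v$. Hence (ii) holds by Proposition~\ref{prop:controlled}.

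By Theorem~\ref{thm:main} and the inequality $x\le e^{x/2}$ at $x=C/n$, the root loss exceeds $\epsilon$ with probability at most
\[
2T\abs{\A}\,C\,e^{-C/n}\;\le\;2T\abs{\A}\,n\,e^{-C/(2n)}\;\le\;\delta.\qedhere
\]
\end{proof}

\end{document}
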